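# Fast Integer Programming in Fixed Dimension with Constraints of Unequal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer or mixed-integer linear program with a fixed number of variables, in which the $i$-th constraint has integer coefficients of at most $s_i$ bits and no input number exceeds $s$ bits. We solve it deterministically with $O(\sum_i M(s_i)+M(s)\log s)$ bit operations. Here $M(n)$ is a bound for $n$-bit multiplication with the usual regularity properties, and an operation on pointers or counters is one step. For an input of total length $L$, the running time is $O(M(L)\log L)$.

## 1 Introduction

An integer program with few variables combines two tasks. The first is combinatorial: one has to find the few constraints that matter. The second is number theoretic. It includes the greatest common divisor of two $s$-bit integers, which Schönhage [18] computes with $O(M(s)\log s)$ bit operations. Eisenbrand and Rote [6] solved programs with two variables and $m$ constraints of size at most $s$ in $O(m+\log m\log s)M(s)$ bit operations. They proposed $O(m+\log s)M(s)$ as a target.

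Even this target can be almost quadratic in the length of the input, because it charges every constraint as if it were the longest one. Take $m$ constraints with $O(\log m)$ bits and one constraint with $m$ bits. The input has length $O(m\log m)$, but the target is $\Omega(m^2)$. The loss does not come from the analysis alone. One long constraint makes the candidate points and the coordinate changes long, and the usual algorithms then apply them to all constraints.

We show that each constraint need only be charged for its own length. If the number $d$ of variables is fixed and the constraints have sizes $s_1,\dots,s_m\le s$, our deterministic algorithm takes

$$O\Big(\sum_{i=1}^m M(s_i)+M(s)\log s\Big) \tag{1}$$

bit operations. The objective may have size $s$, and any of the variables may be continuous. The bound (1) is always within the target of [6]. In the example it is $O(m\log^2m)$.

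**Previous work.** Lenstra [12] proved that integer programming in fixed dimension is polynomial. After [6], Eisenbrand and Laue [5] obtained $O(m+s)$ arithmetic operations in the plane, and Eisenbrand [4] obtained an expected number of $O(m+s\log m)$ in any fixed dimension. In the table, each of these operations is charged $M(s)$.

| Method | variables | bit complexity |
|---|---|---|
| Eisenbrand and Rote [6] | 2 | $O(m+\log m\log s)M(s)$ |
| Eisenbrand and Laue [5] | 2 | $O(m+s)M(s)$ |
| Eisenbrand [4] (randomized) | fixed | $O(m+s\log m)M(s)$ |
| Target proposed in [6] | 2 | $O(m+\log s)M(s)$ |
| This paper (Theorem 3) | fixed | $O(\sum_iM(s_i)+M(s)\log s)$ |
| GCD [18] | | $O(M(s)\log s)$ |

Our result concerns bit complexity, and we claim no new bound on the number of arithmetic operations. Our constants also grow very quickly with $d$. For the dependence on the dimension, see Reis and Rothvoss [17] and Luo [13].

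**Outline of the method.** For a nonempty polytope $Q\subseteq\mathbb R^k$ let $w_u(Q)=\max\{u^{\mathrm T}(x-y)\mid x,y\in Q\}$. The *lattice width* $w(Q)$ is the infimum of $w_u(Q)$ over the nonzero $u\in\mathbb Z^k$. We use Khinchin's theorem (see [10]).

**Theorem 1 (Flatness theorem).** *For every $d$ there is an integer $f$ with the following property. If a nonempty rational polytope $Q\subseteq\mathbb R^k$, $k\le d$, has no integer point, then $w_u(Q)\le f$ for some nonzero $u\in\mathbb Z^k$.*

As in [4, 6], we cut the feasible region at an objective level where the lattice width is bounded and the optimum is retained, and then we branch. Section 3 does this in such a way that the input constraints are used only in a bounded number of convex programs. There they appear with their original coefficients.

The main new step is the solution of these convex programs within the bound (1), in Section 4. We start from Clarkson's recursion [3], derandomized with nets of constant size as in Chan [1], who builds on Chazelle and Matoušek [2]. A long constraint can be present in every node of the recursion tree, and the deep nodes cannot afford even to read it. We therefore substitute the long constraints into the polynomials whose signs control the algorithm, and we shorten the resulting coefficients by the method of Frank and Tardos [8]. Each node shortens the polynomials that it inherits from its parent. The precision then falls faster than the tree grows.

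**Complexity model.** All work on coefficients is counted in bit operations. Memory has random access, and an operation on pointers or counters is one step. We assume that $M(n)/n$ is nondecreasing and that $M(an)\le a^2M(n)$ for positive integers $a$. Division with remainder then costs $O(M(n))$. One may take $M(n)=O(n\log n)$ [9], and a smaller bound has been announced in [16]. Fractions are not brought to lowest terms. In running times, $\log n$ means $\max\{1,\log_2n\}$. Hidden constants depend only on $d$, or on the dimensions and degrees that a statement declares fixed.

## 2 Preliminaries

The *size* of an integer is its number of bits. The size of a fraction, matrix, inequality or polynomial is the largest size of an integer occurring in it. We write

$$\Sigma=\sum_{i=1}^mM(s_i),\qquad W=\Sigma+M(s)\log s .$$

The following form of the problem is preserved by branching.

**Problem 1 (MIP).** The input consists of an integral system $Ax\le b$ in $d$ variables, with $m\geq1$ rows of sizes $s_i\le s$, and integral data $c,R,Y,Z,\beta$ of size $O(s)$. The matrix $Y$ has $e$ rows and $Z$ has at most $d-e$ rows. Let

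$$P=\{x\in\mathbb R^d\mid Ax\le b,\ Zx=\beta,\ \|x\|_\infty\le R\}.$$

Find a point that maximizes $c^{\mathrm T}x$ subject to $x\in P$ and $Yx\in\mathbb Z^e$, or report that there is none.

A general mixed-integer program reduces to two instances of MIP. The polyhedron $Ax\le b$, if nonempty, is the sum of a polytope with coordinates bounded by $2^{O(s)}$ and a cone with integral generators of size $O(s)$ [19, Theorem 10.2]. By Carathéodory's theorem, a feasible point needs at most $d$ generators. Subtracting integer multiples of them gives a feasible point in a box of radius $R=2^{O(s)}$.

This subtraction does not decrease the objective unless some $r$ satisfies $Ar\le0$ and $c^{\mathrm T}r>0$. If such an $r$ exists, a feasible program is unbounded. One instance of MIP, with $e=0$, tests for $r$. The other optimizes over the box, with $Y$ selecting the integer variables.

### 2.1 Quadratic Forms and Basis Reduction

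For a symmetric $n\times n$ matrix $F$ we write $F(u)=u^{\mathrm T}Fu$, and $F\preceq F'$ means that $F'-F$ is positive semidefinite. We call a positive definite $F$ *reduced* if $\prod_jF_{jj}\le2^{n^2}\det F$. A unimodular matrix $U$ *reduces* $F$ if $U^{\mathrm T}FU$ is reduced. The LLL algorithm [11] finds such a matrix.

We say that $F$ has *skew at most $\sigma$* if $\operatorname{diag}F\preceq2^\sigma F$. Scale the rows and columns of $F$ so that its diagonal entries are 1. Its eigenvalues are then at most $n$, and their product is $\det F/\prod_jF_{jj}$. Hence $\prod_jF_{jj}=O(\det F)$ implies bounded skew, and a reduced form satisfies

$$\operatorname{diag}F\preceq2^{2n^2}F,\qquad \min_jF_{jj}\le2^n(\det F)^{1/n}. \tag{2}$$

Quasi-linear reduction in fixed dimension is due to Eisenbrand and Rote [7]. Novocin, Stehlé and Villard [15] carried Schönhage's halving scheme over to LLL reduction. We use the same scheme, and include a proof of the precise bound that we need.

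**Lemma 1.** *Let $n$ be fixed. A positive definite rational $n\times n$ matrix $F$ of size $p$ can be reduced with $O(M(p)\log p)$ bit operations. Every unimodular matrix that reduces $F$ has size $O(p)$.*

*Proof.* We may assume that $F$ is integral. Its least eigenvalue is then at least $2^{-O(p)}$, so its skew is $O(p)$. Each column $u$ of a reducing matrix has $1\le F(u)\le2^{n^2}\det F$. This gives the second claim.

We prove by induction on $n$ that $O(M(p)+M(\sigma)\log\sigma)$ bit operations suffice if an integer bound $\sigma\ge1$ on the skew is given. The case $n=1$ is trivial. The definition of skew gives the following rule: if $F\preceq\lambda F'\preceq2^\alpha F$ with $\lambda>0$, then the skews of $U^{\mathrm T}FU$ and $U^{\mathrm T}F'U$ differ by at most $\alpha$. Order the coordinates so that the diagonal entries of $F$ are $g_1\le\dots\le g_n$.

*Bounded skew.* For an integral $n\times k$ matrix $V$ of rank $k$, the Cauchy–Binet formula gives

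$$\det(V^{\mathrm T}FV)\ge2^{-k\sigma}\det(V^{\mathrm T}(\operatorname{diag}F)V)\ge2^{-k\sigma}g_1\cdots g_k .$$

The $k$-th leading minor of $F$ is at most $g_1\cdots g_k$, and each LLL swap multiplies the product of the leading minors by at most $3/4$. For bounded $\sigma$, the LLL algorithm therefore makes $O(1)$ swaps and costs $O(M(p))$. We use it directly if $\sigma\le8n^2+16$. Otherwise we use it as the last step of one of the next two cases.

*A gap.* Suppose that $g_{k+1}>n^22^\sigma g_k$ for some $k$. Let $F_1$ be the leading $k\times k$ block, and let $F_2(z)=\min_{y\in\mathbb R^k}F(y,z)$ be its Schur complement. We have $F_2\succeq2^{-\sigma}\operatorname{diag}(g_{k+1},\dots,g_n)$. So both forms have skew at most $\sigma$, and $F_2(z)>n^2g_k$ for integral $z\ne0$.

Reduce both forms by induction, after clearing denominators. For each new basis vector $z$ of $F_2$, round the minimizing $y$ to a nearest integer vector $\bar y$. Then

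$$F(\bar y,z)=F_2(z)+F_1(\bar y-y)\le F_2(z)+n^2g_k\le2F_2(z).$$

These vectors and the new basis of $F_1$ form a basis of $\mathbb Z^n$. In this basis the product of the diagonal entries is $O(\det F_1\det F_2)=O(\det F)$, so the skew is bounded.

*No gap.* Now $g_n\le2^{O(\sigma)}g_1$. With $\lambda=n2^\sigma/g_1$ we have $\lambda F\succeq nI$. Rounding the entries of $\lambda F$ gives a symmetric integral matrix $E$ of size $O(\sigma)$ with $\frac12\lambda F\preceq E\preceq\frac32\lambda F$. Its skew is at most $\sigma+2$.

Put $j=\lceil\sigma/2\rceil$ and $E'=2^jE+\operatorname{diag}E$. Then $E'$ has skew at most $j+1$, and $2^jE\preceq E'\preceq2^{2j+3}E$. Recursively find $U_1$ reducing $E'$. The form $U_1^{\mathrm T}EU_1$ has size $O(\sigma)$ and skew at most $j+3+2n^2$. Recursively find $U_2$ reducing this form. In the basis $U_1U_2$, the form $F$ has bounded skew.

The last case generates a binary tree of depth at most $\log_2\sigma+O(1)$. At depth $l\ge1$, the sizes and skew bounds are $O(\sigma/2^l)$. An inner node there costs $O(M(\sigma)/2^l)$, and a leaf costs $O(M(\sigma)\log\sigma/2^l)$. The numbers $2^{-l}$ sum to at most 1 over each level, and also over the leaves. This proves the bound. □

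### 2.2 Chords

Let $Q\subseteq\mathbb R^k$, $1\le k\le d$, be a nonempty polytope. Among the vectors of $Q-Q$ whose coordinates $j+1,\dots,k$ vanish, choose one whose $j$-th coordinate $\ell_j$ is largest. We call it the $j$-th *chord* $v_j$. This extends the use of a longest horizontal segment in [6].

The *chord form* of $Q$ is $F=\sum_jv_jv_j^{\mathrm T}$. We put $\nu(Q)=\ell_1\cdots\ell_k$, so that $\det F=\nu(Q)^2$. The function $\nu$ is monotone under inclusion, invariant under translation, and homogeneous of degree $k$.

**Lemma 2.** *We have $F(u)/k\le w_u(Q)^2\le4^kF(u)$ for all $u$. If $F$ is rational of size $p$, then $O(M(p)\log p)$ bit operations suffice to find a unimodular matrix whose first column $u$ satisfies*

$$w_u(Q)=O\big(1+\min\{w(Q),\nu(Q)^{1/k}\}\big).$$

*Proof.* The lower bound follows from $|u^{\mathrm T}v_j|\le w_u(Q)$. For the upper bound, let $x\in\alpha(Q-Q)$ vanish after coordinate $j$. Then $|x_j|\le\alpha\ell_j$. Subtracting a multiple $\lambda_jv_j$ with $|\lambda_j|\le\alpha$ clears coordinate $j$ and leaves a vector in $2\alpha(Q-Q)$. Thus every $x\in Q-Q$ equals $\sum_j\lambda_jv_j$ with $\sum_j|\lambda_j|<2^k$, and the upper bound follows.

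If $F$ is nonsingular, reduce it and put the basis vector of least value first. The two inequalities in (2) give $w_u(Q)=O(w(Q))$ and $w_u(Q)=O(\nu(Q)^{1/k})$. If $F$ is singular, do the same with $F+(1+\operatorname{tr}F)^{-k}I$. This form has determinant at most 1, so $w_u(Q)=O(1)$. □

### 2.3 Short Substitutes

Consider integer polynomials with a fixed number of variables and a fixed bound on the degree. A *$t$-substitute* for such a polynomial $\phi$ is another one that has the same sign as $\phi$ (negative, zero or positive) at every integral argument of size at most $t$. The next lemma is the construction of Frank and Tardos [8], carried out with Lemma 1.

**Lemma 3.** *If $\phi$ has size $p$, then a $t$-substitute of size $O(t)$ can be computed with $O(M(p)+M(t)\log t)$ bit operations. The size bound does not depend on $p$.*

*Proof.* Let $y\in\mathbb Z^n$ be the coefficient vector of $\phi$. The vector $a$ of monomials at an argument of size at most $t$ satisfies $\|a\|_1\le H$, for an integer $H=2^{O(t)}$. We construct $\bar y$ of size $O(t)$ such that $a^{\mathrm T}\bar y$ and $a^{\mathrm T}y$ have the same sign for all integral $a$ with $\|a\|_1\le H$. If $y=0$, take $\bar y=0$.

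Otherwise let $z=y/\|y\|_\infty$ and $N=(2^{n+2}H)^{n+1}$, and round $Nz$ to a nearest integer vector $\hat z$. The form $q^2+\|q\hat z-Ng\|_2^2$ in $(q,g)\in\mathbb Z\times\mathbb Z^n$ has size $O(t)$ and determinant $N^{2n}$. Lemma 1 and (2) give a nonzero vector $(q,g)$ of value at most $(N/(2H))^2$. Then $q\neq0$, and we may assume that $0<q\le N/(2H)$. Moreover,

$$\|qz-g\|_\infty\le\frac{\|q\hat z-Ng\|_\infty+q/2}{N}<\frac1H .$$

In particular, $g$ has size $O(t)$.

Write $qy=\|y\|_\infty\, g+y'$. Then $\|y'\|_\infty<\|y\|_\infty/H$. So $a^{\mathrm T}y$ has the sign of $a^{\mathrm T}g$ if that number is nonzero, and otherwise the sign of $a^{\mathrm T}y'$. If $z_j\in\{0,\pm1\}$, then $qz_j-g_j$ is an integer of absolute value less than 1, so $y'_j=0$. Thus $y'$ has smaller support than $y$.

Compute $\bar y'$ recursively and return $\bar y=(H\|\bar y'\|_\infty+1)g+\bar y'$. There are at most $n$ stages, each within the stated time. □

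### 2.4 Nets

An *$\varepsilon$-net* of a family $G$ of linear inequalities is a nonempty subfamily such that every point satisfying the subfamily violates at most $\varepsilon|G|$ members of $G$.

We use the following result of Matoušek [14], see also [2]. Suppose that a set system on $N$ elements is given by an oracle that lists its traces on any subset $J$ in $O(|J|^{\alpha})$ steps. For fixed $\alpha$ and $\varepsilon$, one can find a subset of bounded cardinality that meets every set with more than $\varepsilon N$ elements. The algorithm is deterministic and takes $O(N)$ steps, including the oracle calls.

**Lemma 4.** *For fixed $\varepsilon>0$, an $\varepsilon$-net of bounded cardinality for $N\geq1$ inequalities in $\mathbb R^d$ of size at most $t$ can be computed deterministically with $O(N\,M(t))$ bit operations.*

*Proof.* Each point of $\mathbb R^d$ defines the set of inequalities that it violates. To list the traces of these sets on $J$, add to the hyperplanes of $J$ those of a box of radius $2^{O(t)}$ whose interior meets every face of their arrangement. Each relatively open face inside the box contains the barycenter of at most $d+1$ vertices of the enlarged arrangement. Evaluating $J$ at all such barycenters takes $|J|^{O(1)}$ operations on numbers of size $O(t)$. The net algorithm accesses the coefficients only through this oracle. □

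## 3 The Constraint Selection (CS) Problem

A *template* is a fixed first-order formula over the reals with integer coefficients. Its free variables are a parameter vector $\omega$ and

$$X=(\theta,x^1,\dots,x^q)\in\mathbb R\times(\mathbb R^d)^q .$$

For each $\omega$ it defines a set $S_\omega$ of points $X$. We only use parameters for which $S_\omega$ is compact and convex.

We say that $X$ *satisfies* a row of $Ax\le b$ if all of $x^1,\dots,x^q$ do. For a set $G$ of rows, $\operatorname{opt}(G)$ denotes the lexicographically least point of $S_\omega$ that satisfies $G$, or $\infty$ if there is none. Put $D=qd+2$. A *core* of $G$ is a subset $B\subseteq G$ with $|B|\le D$ and $\operatorname{opt}(B)=\operatorname{opt}(G)$.

A core always exists. To see this, apply Helly's theorem in $\mathbb R^{qd+1}$ to the convex set $\{X\in S_\omega\mid X<\operatorname{opt}(G)\}$ and the convex sets defined by the rows of $G$.

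**Problem 2 (CS).** A template is fixed. Given $Ax\le b$ and an integral $\omega$ of size $O(s)$ for which $S_\omega$ is compact and convex, find a core of the set of all rows.

**Proposition 1.** *If CS can be solved with $O(W)$ bit operations for every fixed template, then so can MIP.*

*Proof.* We first note that CS solves linear programs whose unknowns are a bounded number of points of $P$, with an objective and a bounded number of further linear conditions of size $O(s)$. Let $\theta$ be the negated objective, and put everything except $Ax\le b$ into the template. Rational parameters are passed as pairs of integers. Once a core is known, its lexicographic optimum is found by enumerating vertices in $O(M(s))$ time.

This settles the cases $e=0$ and $P=\emptyset$. In the remaining case we reduce MIP to $O(1)$ instances with $e-1$ in place of $e$.

*Preparing the objective.* Let $\mathcal V$ consist of the vertices of $P$ and of all slices $P\cap\{Yx=z\}$, $z\in\mathbb Z^e$. By Cramer's rule, the coordinates of each point of $\mathcal V$ have a common denominator of at most $\Delta=2^{O(s)}$. Put $N=2dR\Delta^2+1$ and replace $c$ by $N^dc+(N^{d-1},\dots,N,1)^{\mathrm T}$. The new objective orders $\mathcal V$ lexicographically by $(c^{\mathrm T}x,x_1,\dots,x_d)$, where $c$ is the old objective. Its optimum in MIP is therefore unique, if it exists, and is optimal for the old objective as well.

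Compute the maximizer $v$ of the new objective over $P$. Every other vertex is worse by at least $\Delta^{-2}$. After multiplying $c$ by a suitable integer $2^{O(s)}$, we have

$$\|Y(x-v)\|_\infty\le c^{\mathrm T}(v-x) \tag{3}$$

at all vertices of $P$, and hence on all of $P$. Define

$$P_\tau=\{x\in P\mid c^{\mathrm T}x\ge c^{\mathrm T}v-\tau\},\qquad Q_\tau=YP_\tau .$$

Choose a power of two $T=2^{O(s)}$ with $P_T=P$. Taking midpoints with $v$ shows that

$$Q_\tau\subseteq Q_{2\tau}\subseteq2Q_\tau-Yv. \tag{4}$$

*Choosing the level.* We may multiply $Y$ from the left by a unimodular matrix without changing the problem or the lattice widths $w(Q_\tau)$. We maintain an integer $k$ and a power of two $\tau\in[1,T]$ such that:

(a) every $u\in\mathbb Z^e$ with $w_u(Q_\tau)\le f$ vanishes after coordinate $k$;

(b) $w(Q_\tau)=O(1)$.

By (3), both conditions hold for $k=e$ and $\tau=1$.

Suppose that $k\ge1$. Let $\pi$ be the projection onto the first $k$ coordinates, and fix an integer $C$ with $C^{2/k}>k2^{2k^2}f^2$. Find the least power of two $\tau'\in[\tau,T]$ with

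$$\nu(\pi Q_{\tau'})\ge C. \tag{5}$$

We explain below how to do this. If there is none, Lemma 2 gives $w(Q_T)\le w(\pi Q_T)=O(1)$, and we stop with $\tau=T$.

Otherwise compute the chord form of $\pi Q_{\tau'}$ by $k$ linear programs. It is nonsingular by (5). Reduce it by a matrix $U$, ordering the columns so that the last diagonal entry of the reduced form $F$ is largest. Apply $U^{\mathrm T}$ to the first $k$ rows of $Y$. This preserves (a), and in the new coordinates $F$ satisfies the width inequalities of Lemma 2.

Hadamard's inequality gives $F_{kk}\ge C^{2/k}$. By (2), every $u\in\mathbb Z^k$ with $u_k\ne0$ therefore has

$$w_u(\pi Q_{\tau'})^2\ge F(u)/k\ge2^{-2k^2}F_{kk}/k>f^2 .$$

Since $Q_\tau\subseteq Q_{\tau'}$, condition (a) holds for $k-1$ and $\tau'$. Condition (b) is unchanged if $\tau'=\tau$. If $\tau'>\tau$, then minimality and (4) give $\nu(\pi Q_{\tau'})<2^kC$ in the old coordinates, and (b) follows from Lemma 2. We continue with $k-1$ and $\tau'$.

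*Finding $\tau'$.* Use the template with variables $\theta\in[\tau,T]$ and $y^1,z^1,\dots,y^k,z^k\in\mathbb R^d$, and with the following conditions.

- Each of the $2k$ points satisfies $Zx=\beta$, $\|x\|_\infty\le R$ and $c^{\mathrm T}x\ge c^{\mathrm T}v-\theta$.
- The vector $\pi Y(y^j-z^j)$ vanishes after coordinate $j$, and its $j$-th coordinate $\lambda_j$ is nonnegative.
- $\lambda_1\cdots\lambda_k\ge C$.

This set is compact. It is convex because the geometric mean is concave. When all rows of $Ax\le b$ are imposed, a value $\theta\in[\tau,T]$ is feasible exactly if $\nu(\pi Q_\theta)\ge C$.

Compute a core $B$. The feasible values of $\theta$ for $B$ and for the full system are either both empty, or they are intervals with right endpoint $T$ and the same minimum. Hence we may test (5) with $B$ in place of $Ax\le b$, keeping $v$ fixed. One test consists of $k$ linear programs of constant size and costs $O(M(s))$. Binary search on the exponent of $\tau'$ takes $O(\log s)$ tests.

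*Branching.* After at most $e$ rounds, (b) holds and either $\tau=T$ or $k=0$. If $k=0$, then $Q_\tau$ has an integer point by (a) and Theorem 1, so $P_\tau$ contains a feasible point. In both cases $P_\tau$ contains the optimum, if there is one.

Compute the chord form of $Q_\tau$. By Lemma 2 and (b), we can transform $Y$ so that its first row $y^{\mathrm T}$ has bounded width on $P_\tau$. At the optimum, $y^{\mathrm T}x$ is then one of $O(1)$ integers near $y^{\mathrm T}v$. For each of them, add the corresponding equation to $Zx=\beta$, delete the first row of $Y$, and solve the resulting instance. Return the best answer.

Altogether we use $O(1)$ instances of CS, $O(1)$ applications of Lemma 1, and $O(M(s)\log s)$ further bit operations. Each of the boundedly many changes of the data multiplies its size by at most a constant, so all sizes remain $O(s)$. The rows of $Ax\le b$ are never changed. □

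## 4 Solving the Integer Program

It remains to solve CS with $O(W)$ bit operations. Fix a template. Round $s$ and all $s_i$ up to powers of two, which changes $W$ by at most a constant factor. The rows with $s_i=t$ form *class $t$*. If $n_t$ is their number, then $\Sigma=\sum_tn_tM(t)$.

### 4.1 The Recursion

Fix a power of two $K\ge2(D+1)$. At depth $h$ of the recursion, class $t$ and its rows are called

- *long* if $t>s/K^h$, and *short* otherwise;
- *active* if $n_t>K^{3h}$, and *inactive* otherwise.

Both notions refer to the original input, so they agree in all nodes of the same depth.

Let $h_0\ge0$ be the least integer with $K^{h_0}M(s)\ge\Sigma$. Let $h_1\ge h_0$ be the least integer with $K^{h_1}>s$. Put $\varepsilon=1/(DqK^3)$, and let $\kappa$ bound the cardinality of the nets in Lemma 4.

A node at depth $h$ receives a set $G$ of rows and returns a core of $G$. The root has depth 0 and receives all rows. We write $G_t$ for the members of $G$ in class $t$. A row *violates* a set $B$ if $\operatorname{opt}(B)$ is finite and does not satisfy that row. Thus a subset of $G$ with at most $D$ members is a core exactly if no row of $G$ violates it.

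A node at depth $h_1$ finds a core by trying all such subsets. Every other node proceeds as follows.

1. Let $G'$ consist of all inactive rows of $G$, together with an $\varepsilon$-net of each active $G_t$.
2. Obtain a core $B$ of $G'$ from a child at depth $h+1$.
3. Find the active rows of $G$ that violate $B$. If there are none, return $B$. Otherwise add them to $G'$ and go to step 2.

**Lemma 5.** *The recursion is correct, and each node has at most $D+1$ children. At a node of depth $h$,*

$$\sum_{t\ \mathrm{active}}|G_t|\,M(t)=O(\Sigma/K^{3h}). \tag{6}$$

*If $h\ge h_0$, then all long classes are inactive, and $G$ has $O(h)$ long rows.*

*Proof.* No row of $G'$ violates $B$. Step 3 therefore finds all violating rows of $G$, and the returned set is a core.

Fix a core $B^*$ of $G$. If $\operatorname{opt}(G')$ is finite and satisfies $B^*$, then

$$\operatorname{opt}(G)=\operatorname{opt}(B^*)\le\operatorname{opt}(G')\le\operatorname{opt}(G),$$

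and the node returns. So each enlargement of $G'$ adds a new member of $B^*$, and there are at most $D$ enlargements.

We next show by induction on $h$ that

$$|G_t|\le\max\{1,n_t/K^{3h}\}+2\kappa. \tag{7}$$

An inactive class is passed on unchanged. For an active class, each of the $q$ points in $\operatorname{opt}(G')$ satisfies the net, so an enlargement adds at most $q\varepsilon|G_t|$ of its rows. A child thus receives at most

$$\kappa+|G_t|/K^3\le n_t/K^{3(h+1)}+2\kappa$$

rows of this class. This proves (7), which implies (6).

Finally, a long class satisfies

$$M(s)\le K^{2h}M(t). \tag{8}$$

For $h\ge h_0$ this gives $n_t\le\Sigma/M(t)\le K^{2h}\Sigma/M(s)\le K^{3h}$, so the class is inactive. There are at most $h\log_2K$ long classes, and by (7) each has at most $1+2\kappa$ rows in $G$. □

### 4.2 Violation Tests above Depth $h_0$

Write a core as a $D$-tuple of rows, repeating or adding rows of $G$ if necessary. The statement that a further row violates it is a first-order formula in $\omega$ and the coefficients of these $D+1$ rows. By quantifier elimination [20], its truth is determined by the signs of a finite family $\Phi$ of integer polynomials. This family depends only on the template and is built into the algorithm. We call the $D+1$ row arguments of these polynomials their *slots*.

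Put $t_h=\max\{1,s/K^h\}$. We need two estimates:

$$M(s)=O(W/K^h)\quad\text{for }h\le h_0, \tag{9}$$

$$M(t_h)\log s=O(W/K^h)\quad\text{for }h\le h_1. \tag{10}$$

Estimate (9) is trivial for $h=0$ and otherwise follows from the minimality of $h_0$. If $K^h\le Ks$, then $M(t_h)=O(M(s)/K^h)$, which gives (10). If $K^h>Ks$, then $t_h=1$, and the minimality of $h_1$ forces $h\le h_0$. In this case (10) follows from (9).

**Lemma 6.** *Consider a node of depth $h\le h_1$. Let $\psi$ be a polynomial of bounded degree and size $O(t_h)$ in the coefficients of one row. Its signs at all short active rows of $G$ can be found with $O(W/K^h)$ bit operations.*

*Proof.* Compute $t$-substitutes for $t=t_h,t_h/2,\dots,1$, each from the preceding one. By Lemma 3 the total cost is $O(M(t_h)\log s)$. Evaluate the $t$-substitute at each short active row of class $t$, at cost $O(M(t))$ per row. Now apply (6) and (10). □

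**Proposition 2.** *At depth $h<h_0$, step 3 takes $O(W/K^h)$ bit operations.*

*Proof.* Substitute $\omega$ and $B$ into each $\phi\in\Phi$. This costs $O(M(s))$ and leaves polynomials of size $O(s)$ in the last slot.

Evaluate these polynomials directly at the long active rows. By (8), a row of class $t$ costs $O(K^{2h}M(t))$. By (6), the total is $O(\Sigma/K^h)$.

For the short active rows, compute $t_h$-substitutes and apply Lemma 6. Lemma 3, (9) and (10) bound the remaining costs. □

### 4.3 Violation Tests from Depth $h_0$ On

Below depth $h_0$ we can no longer spend $M(s)$ per node. On the other hand, only a few long rows are left in each node, and we can represent them by a table.

The *table* of a node at depth $h\ge h_0$ has one entry for each $\phi\in\Phi$ and each way of filling some of its slots with long rows of $G$. The entry is a $t_h$-substitute, of size $O(t_h)$, for the polynomial that remains after $\omega$ and these rows are substituted into $\phi$. We allow no slot or all slots to be filled. In the latter case the entry is a constant with the correct sign. By Lemma 5, the table has $O((h+1)^{D+1})$ entries.

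**Proposition 3.** *At depth $h$ with $h_0\le h\le h_1$, a node can build its table and carry out all its violation tests with $O((h+1)^{D+1}W/K^h)$ bit operations.*

*Proof.* At depth $h_0$, compute each entry directly from $\omega$ and the rows, using Lemma 3. This costs $O(M(s)+M(t_h)\log s)$ per entry, which is $O(W/K^h)$ by (9) and (10).

Now let $h>h_0$, and consider a filling of some slots with long rows of $G$. All these rows belong to the parent's set. Look up the parent's entry in which only the rows that were already long at depth $h-1$ are filled in. The other rows of the filling have size at most $t_{h-1}$, and we substitute them into that entry. The resulting polynomial has size $O(t_{h-1})$, and it has the correct sign whenever its remaining arguments have size at most $t_{h-1}$.

Apply Lemma 3 to this polynomial with $t=t_h$. Since $t_h\le t_{h-1}\le Kt_h$, we obtain a valid entry at cost $O(M(t_h)\log s)=O(W/K^h)$. The size bound of Lemma 3 is independent of the size of its input, so the constants do not accumulate along the recursion.

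For step 3, look up the entries in which the long rows of $B$ are filled in, and substitute the short rows of $B$. This gives polynomials of size $O(t_h)$ in the last slot that have the correct signs at all short rows. By Lemma 5 every active row is short, so Lemma 6 completes the step.

At depth $h_1$ all rows are long. The table then contains the sign of every $\phi\in\Phi$ at every $(D+1)$-tuple from $G$. A core is found with $O((h+1)^{D+1})$ lookups. □

### 4.4 The Running Time

**Theorem 2.** *For every fixed template, CS can be solved deterministically with $O(\sum_iM(s_i)+M(s)\log s)$ bit operations.*

*Proof.* Distributing the rows into classes costs $O(W)$. Consider a node of depth $h$. Its nets and its lists of active rows cost $O(\Sigma/K^{3h})$, by Lemma 4 and (6). Its inactive classes are passed on with $O(\log s)$ pointer operations, which is $O(W/K^h)$ by (10). Propositions 2 and 3 cover all other work of the node.

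There are at most $(D+1)^h\le(K/2)^h$ nodes of depth $h$. The total cost is therefore

$$O\Big(W\sum_{h\ge0}(h+1)^{D+1}2^{-h}\Big)=O(W).\qquad\square$$

We combine Theorem 2 with Proposition 1 and the reduction following Problem 1. Since $M(n)/n$ is nondecreasing, an input of total length $L$ has $\sum_iM(s_i)\le M(L)$. We obtain the main theorem.

**Theorem 3.** *Let $d$ be fixed. Consider an integer or mixed-integer linear program with $d$ variables in total, integral constraints of sizes $s_1,\dots,s_m\le s$, and an integral objective of size at most $s$. In the model of Section 1, a deterministic algorithm finds an optimal solution, or reports infeasibility or unboundedness, with*

$$O\Big(\sum_{i=1}^mM(s_i)+M(s)\log s\Big)$$

*bit operations. In particular, $O(M(L)\log L)$ bit operations suffice for an input of total length $L$.*
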